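\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}

\title{In small memory, the Hessian takes quadratically\\ more passes to invert than to apply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine, up to a constant factor, how many passes over a deep net are
  needed to solve $Hv=g$ exactly when storage is limited. For a net with $L$
  layers of width $m$, and $s$ words of storage with $\mathrm{poly}(m)\le s\le L$,
  the answer is $\Theta(\rho^2)$, where $\rho=\min(m,\log L/\log s)$. A
  Hessian-vector product takes only $O(\rho)$ passes. The lower bound holds for
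  every arithmetic algorithm that sees the layers through a derivative oracle,
  even when the loss is a strongly convex quadratic. It shows that nested
  checkpointing is optimal for wide networks, and that Pearlmutter's trick has no
  analog for the inverse. The upper bound shows that the Hessian of a tall-skinny
  network can be inverted in time linear in the depth and in storage independent
  of the depth, whether or not its layers are invertible.
\end{abstract}

\section{Introduction}

A Newton step for a deep net requires solving a linear system in the Hessian $H$
of the loss. Rahimi \cite{rahimi} lifts this system to a block tri-diagonal one.
For $L$ layers with at most $m$ activations and parameters each, his method takes
$O(Lm^3)$ operations and $O(Lm^2)$ storage, given an oracle for the derivatives of
each layer. Pantoja's stagewise Newton method does the same for optimal control
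problems \cite{pantoja, christianson}. In their dependence on depth, these methods
look as cheap as Pearlmutter's Hessian-vector product \cite{pearlmutter}. Rahimi
also remarks that Pearlmutter's trick itself, which builds a new network whose
gradient is $Hv$, does not seem to extend to $H^{-1}g$.

For very deep networks, storage that grows with the depth is the obstacle. The
usual remedy is checkpointing, which keeps a few activations and recomputes the
rest. It yields a gradient, and so a Hessian-vector product, with logarithmic
overhead in time and storage \cite{griewank92, revolve}. A Newton step sweeps the
network three times instead of two. Sternberg and Griewank
\cite{sternberg06, sternberg07} handle this by nesting one checkpointing schedule
inside another, which squares the logarithm in the running time. Their analysis
concerns schedules that save and recompute states. It leaves open whether an
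algorithm that uses linear algebra more freely can avoid the square, or avoid the
logarithm altogether. For gradients, the logarithm can be avoided when the layers
are reversible \cite{revnet}, or when their Jacobians are surjective, as in the
Moonwalk method \cite{moonwalk}.

This article answers both questions. With $s$ words of storage, the optimal number
of passes for a Hessian-inverse-vector product is
\[
  \Theta(\rho^2), \qquad \rho \equiv \min\left(m,\ \frac{\log L}{\log s}\right),
\]
while $O(\rho)$ passes suffice for a Hessian-vector product. So the square cannot
be avoided by any algorithm. The logarithm can be avoided exactly when the network
is tall and skinny. In that case $O(m^2)$ passes and $O(m^4)$ storage suffice at
every depth, and $\Omega(m^2)$ passes are necessary.

The lower bound is the main contribution. Its difficulty is that most of the work
in a Newton step goes into intermediate quantities that are never output, and an
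algorithm need not compute these in any recognizable form. We locate this work by
differentiating the algorithm itself.

Several tools are borrowed. Recovering adjoints in forward order is the idea behind
\cite{moonwalk}. Cutting a product of matrices where its rank drops is in the
spirit of Simon's factorization forests \cite{simon} and their matrix version
\cite{vass}. Chaining oracle answers with unguessable keys comes from pebbling
arguments in cryptography \cite{dnw}. Measuring real-valued information by
transcendence degree or by the rank of a derivative is classical
\cite{bcs, abelson}.

\section{Overview}

The first two steps below give the algorithm, and the last three give the lower
bound.
\begin{enumerate}
  \item Show how to solve a backward linear recurrence in forward order, with
        $O(\rho)$ passes over coefficients that can only be generated forward.
  \item Write the Hessian solve as two such recurrences. The first is
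        backpropagation. Its solution determines the coefficients of the second,
        which is back-substitution. The numbers of passes multiply.
  \item Build a network in which every layer's Newton step reveals a total of
        $h=\Theta(\rho)$ sums, taken over nested blocks of layers. Each term of
        these sums is a high power of an adjoint.
  \item Show that an algorithm with little storage must compute the sums at the $h$
        different scales during different intervals of time.
  \item Show that computing any one sum takes $h/2$ passes over its block.
\end{enumerate}

\section{Notation}

We follow the notation of \cite{rahimi}. A network is a pipeline
$z_\ell=f_\ell(z_{\ell-1};x_\ell)$, $\ell=1,\ldots,L$, of smooth layers with
activations $z_\ell\in\R^a$ and parameters $x_\ell\in\R^p$. Its \emph{width} is
$\max(a,p)$. The last activation is the scalar loss, which we pad with zeros when
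convenient, and $H$ is the Hessian of the loss in $x=(x_1,\ldots,x_L)$. Write
$J_\ell=\nabla_z f_\ell$ and $E_\ell=\nabla_x f_\ell$. The adjoints
$b_\ell=\partial z_L/\partial z_\ell$ satisfy $b_{\ell-1}=b_\ell J_\ell$, and the
gradient has blocks $b_\ell E_\ell$.

An algorithm with \emph{storage} $s$ is a deterministic program with $s$ real
registers and finitely many real constants. It can add, subtract, multiply, divide,
and branch on comparisons. It can read $x$, $z_0$, the right hand side $g$, and the
damping $\epsilon$, but it cannot overwrite them. It writes each entry of its
answer once, in any order, to a write-only output.

The algorithm sees the layers through an oracle. A query names a layer $\ell$ and a
point, and the oracle places the value and the first and second derivatives of
$f_\ell$ at that point in the registers. An algorithm takes $P$ \emph{passes} if it
never makes more than $PL$ queries. The queries can come in any order.

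\begin{claim}\label{claim:main}
  There is an absolute constant $C$ such that the following holds whenever
  $Cm^5\le s\le L$. Consider algorithms with storage $s$ that solve every
  nonsingular system $(H+\epsilon I)v=g$ for networks of depth $L$ and width at
  most $m$. The least number of passes such an algorithm can take is
  $\Theta(\rho^2)$, with absolute implied constants. The lower bound holds even if
  $\epsilon=0$, the loss is a strongly convex quadratic in $x$, and $g$ is its
  negative gradient. With the same storage, Hessian-vector products take $O(\rho)$
  passes.
\end{claim}

\section{Backpropagation, the forward way}

A \emph{chain} of length $n$ and dimension $d$ is a sequence of records, where
record $t$ includes a $d\times d$ matrix $A_t$. The records are available through a
\emph{cursor}, a deterministic machine that produces record $t$ when it advances
from position $t-1$ to $t$. A cursor can be copied, but it cannot move backward.
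Given $u_n$, we would like to solve
\[
  u_{t-1}=A_tu_t.
\]
Write $A(i,j)=A_{i+1}\cdots A_j$, with $A(i,i)=I$, so that $u_i=A(i,j)u_j$.
Backpropagation is the chain with $A_\ell=J_\ell^\top$ and $u_\ell=b_\ell^\top$.
Its cursor is the pair $(\ell,z_\ell)$, and its records are
$(z_{\ell-1},J_\ell,E_\ell)$.

\begin{claim}\label{claim:chain}
  The pairs $(\text{record }t,\,u_t)$ can be emitted in the order $t=1,\ldots,n$
  with either of the following costs.
  \begin{enumerate}
    \item[(a)] Each record is produced at most $d+1$ times, and $O(d)$ cursors,
          records, and $d\times d$ matrices are stored at any time.
    \item[(b)] For any integer $\tau\ge1$, each record is produced at most $\tau$
          times, and $O(\tau n^{1/\tau})$ such objects are stored.
  \end{enumerate}
\end{claim}

Part (b) is ordinary multilevel checkpointing. For some intuition about (a), take
$d=1$. One cursor runs ahead to the next $t$ with $A_t=0$, or to the end of the
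chain. This determines $u$ on the stretch it has crossed, and a second cursor fills
in that stretch by dividing. Algorithm \ref{alg:sweep} does the same with one
cursor for each possible rank.

\begin{algorithm}
  \caption{$\textsc{Sweep}(r,i,j,P,u_j)$ emits positions $i+1,\ldots,j$.}
  \label{alg:sweep}
  \begin{algorithmic}[1]
    \Require A cursor at $i$. If $r\ge1$ and $i<j$, then $P=A(i,j)$ has rank at least $r$.
    \State If $i=j$, return.
    \State Scan forward from $t_0=i$. Let $t_q$ be the first $t\in(t_{q-1},j]$ with
    $\rank A(t_{q-1},t)\le r$. This cuts $(i,j]$ into pieces $(t_{q-1},t_q]$,
    $q=1,\ldots,w$, and a possibly empty tail $(t_w,j]$. The scan runs just one
    piece (or the tail) ahead of the loop below.
    \For{$q=1,\ldots,w$}
    \State If $q=w$, set $u_{t_q}=A(t_w,j)u_j$.
    \State If $q<w$, set $u_{t_q}=A(t_q,t_{q+1})y$, where $y$ is any solution of
    $A(i,t_{q+1})y=Pu_j$. When $r=0$, use $y=0$.
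    \State Call $\textsc{Sweep}(r+1,\ t_{q-1},\ t_q-1,\ A(t_{q-1},t_q-1),\ A_{t_q}u_{t_q})$.
    Then emit position $t_q$.
    \EndFor
    \State Call $\textsc{Sweep}(r+1,\ t_w,\ j,\ A(t_w,j),\ u_j)$.
  \end{algorithmic}
\end{algorithm}

\begin{proof}
  For (a), call \textsc{Sweep} on $(0,n]$ with $r=0$. Each $t_q$ is the first
  position where the rank falls to $r$ or below. So every nonempty interval passed
  to a recursive call has a product of rank at least $r+1$, as required.

  Only line 5 needs justification. Let $B=A(t_q,t_{q+1})$ and
  $G=A(i,t_{q+1})=A(i,t_q)B$. If $r=0$, then $B=0$ and $u_{t_q}=0$. Otherwise $G$
  is a factor of $P$, so $\rank G\ge r\ge\rank B$. Since $\ker B\subseteq\ker G$,
  the two kernels are equal. The true vector $u_{t_{q+1}}$ solves $Gy=Pu_j$. Hence
  every solution $y$ satisfies $By=Bu_{t_{q+1}}=u_{t_q}$.

  When $r=d$, every piece is a single position and the tail is empty, so the
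  recursion stops. Calls with the same $r$ scan disjoint intervals, so each record
  is produced at most $d+1$ times. A call keeps $P$, $u_j$, its scanning cursor,
  and the running product from $i$. For two consecutive pieces, it also keeps the
  starting cursor, the last record, and the product with and without the last
  factor. That is $O(1)$ objects for each value of $r$.

  For (b), split the interval into at most $\lceil n^{1/\tau}\rceil$ nearly equal
  pieces. In one scan, store the starting cursor and the product of each piece.
  These products give $u$ at the right end of every piece. Then recurse on the
  pieces from left to right. At depth $\tau$ the pieces are single positions, and
  we store their records.
\end{proof}

In (a), each production of a record is accompanied by $O(d^3)$ operations and
$O(1)$ copies of stored objects.

\section{Applying the inverse of the Hessian in small memory}\label{sec:upper}

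Let $Q_\ell$ be the Hessian of the scalar function $(z,x)\mapsto b_\ell f_\ell(z;x)$
at $(z_{\ell-1},x_\ell)$, with $b_\ell$ held fixed. Differentiate the forward and
backward recursions along a direction $v$, and write $y_\ell$ and $w_\ell$ for the
derivatives of $z_\ell$ and $b_\ell^\top$. Then $(H+\epsilon I)v=g$ becomes
\begin{equation}\label{eq:lifted}
  \begin{aligned}
    y_\ell     & =J_\ell y_{\ell-1}+E_\ell v_\ell,                                        & y_0 & =0, \\
    w_{\ell-1} & =J_\ell^\top w_\ell+Q^{zz}_\ell y_{\ell-1}+Q^{zx}_\ell v_\ell,           & w_L & =0, \\
    g_\ell     & =E_\ell^\top w_\ell+Q^{xz}_\ell y_{\ell-1}+(Q^{xx}_\ell+\epsilon I)v_\ell,
  \end{aligned}
\end{equation}
where the second equation is imposed for $\ell\ge2$. This is the lifted system of
\cite{rahimi}. Its matrix $\K$ is block tri-diagonal in the unknowns
$(v_\ell,y_\ell,w_\ell)$. The first two lines determine $y$ and $w$ from $v$, so
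$\K$ is invertible whenever $H+\epsilon I$ is.

To avoid singular pivots, multiply the system by $\K^\top$ and group the layers in
pairs. The result is positive definite and block tri-diagonal, with blocks of size
at most $6m$:
\[
  C_{t-1}^\top\zeta_{t-1}+D_t\zeta_t+C_t\zeta_{t+1}=e_t,
  \qquad t=1,\ldots,n=\lceil L/2\rceil,
\]
where $C_0=C_n=0$. Forward elimination starts from $S_1=D_1$ and $e'_1=e_1$, and
computes
\begin{equation}\label{eq:elim}
  S_{t+1}=D_{t+1}-C_t^\top S_t^{-1}C_t,\qquad
  e'_{t+1}=e_{t+1}-C_t^\top S_t^{-1}e'_t.
\end{equation}
Each $S_t$ is positive definite. Back-substitution is then a chain of dimension at
most $6m+1$ (we pad a short last block with zeros):
\begin{equation}\label{eq:back}
  \underbrace{\begin{bmatrix}\zeta_t\\1\end{bmatrix}}_{u_{t-1}}
  =\underbrace{\begin{bmatrix}-S_t^{-1}C_t & S_t^{-1}e'_t\\0&1\end{bmatrix}}_{A_t}
  \underbrace{\begin{bmatrix}\zeta_{t+1}\\1\end{bmatrix}}_{u_t},
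  \qquad \zeta_{n+1}=0.
\end{equation}

\begin{claim}\label{claim:upper}
  A nonsingular system $(H+\epsilon I)v=g$ can be solved with $O(m^2)$ passes,
  $O(m^4)$ storage, and $O(Lm^5)$ operations. For any integer $\tau\ge 1$, it can
  also be solved with $\tau(\tau+1)$ passes and $O(m^3+m^2\tau^2L^{2/\tau})$
  storage.
\end{claim}

\begin{proof}
  Apply Claim \ref{claim:chain} to backpropagation. This gives a machine that emits
  $(z_{\ell-1},J_\ell,E_\ell,b_\ell)$ in forward order. One more query per layer
  gives $Q_\ell$. The blocks $D_t$, $C_t$, and $e_t$ depend on $O(1)$ consecutive
  layers. So the suspended state of this machine, a buffer of $O(1)$ layers, and
  the pair $(S_t,e'_t)$ together form a cursor for the chain (\ref{eq:back}). Apply
  Claim \ref{claim:chain} to this cursor, and output the entries of $v$ from each
  $A_tu_t$.

  Advancing this cursor from $t-1$ to $t$ always performs the same work. With part
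  (a), a full traversal makes at most $(m+2)L$ queries, and each advance is
  repeated at most $6m+2$ times. The cursor occupies $O(m^3)$ registers, and $O(m)$
  copies are kept. With part (b), a traversal makes at most $(\tau+1)L$ queries,
  and each advance is repeated at most $\tau$ times. The cursor occupies
  $O(m^2\tau L^{1/\tau})$ registers, and $O(\tau L^{1/\tau})$ copies are kept. In
  both cases $O(m^3)$ further registers receive the oracle's answers.
\end{proof}

This gives the upper bounds in Claim \ref{claim:main}. If $\rho=m$, use the first
algorithm. Otherwise use the second with $\tau=\lceil10\rho\rceil$. Its storage is
$O(m^4s^{1/5})$, which is at most $s$ when $C$ is large. For the Hessian-vector
product, Pearlmutter's network has activations $(z_\ell,y_\ell)$, loss $y_L$, and
gradient $Hv$. One query supplies the first derivatives of one of its layers, so a
single application of Claim \ref{claim:chain} takes $O(\rho)$ passes.

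The first algorithm does not rely on packing information into long real numbers.
Appendix \ref{sec:precision} shows that a version of it runs with words of
logarithmic length on polynomially conditioned problems.

\section{A network whose Hessian is hard to invert}

This section and the next prove the following bound.

\begin{claim}\label{claim:lower}
  Let $h,s\ge1$, $m\ge4h+4$, and $L\ge(8hs)^{8h}$. Suppose an algorithm with
  storage $s$ computes the Newton step for every network of depth $L$ and width at
  most $m$ whose loss is a strongly convex quadratic in $x$. Then it takes at least
  $h^2/3$ passes.
\end{claim}

\paragraph{Blocks.}
Let $k=8hs$. A \emph{gadget}, or block of height $0$, is a run of $hk$ consecutive
layers. Its layers are labeled in lexicographic order by the pairs $(i,e)$ with
$1\le i\le h$ and $0\le e<k$. A block of height $n+1$ consists of $k^2$ consecutive
blocks of height $n$, called its children. Blocks of height $2h$ are called
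\emph{cells}. A block of height $3h$ has $hk^{6h+1}\le L/8$ layers. We lay out as
many of these as fit, which covers at least $7L/8$ layers. The remaining layers are
idle. We write $|\alpha|$ for the number of layers in a block $\alpha$.

\paragraph{Secrets.}
The layers depend on real numbers that we call secrets. Each secret is owned by one
layer.
\begin{itemize}
  \item Every layer $\ell$ owns a key $\kappa_\ell$ and weights
        $\xi_{\ell,1},\ldots,\xi_{\ell,h}$.
  \item Every block $\gamma$ of odd height less than $2h$ has a multiplier
        $c_\gamma$, owned by the \emph{last} layer of $\gamma$.
\end{itemize}
If layer $\ell$ has label $(i,e)$, write $e(\ell)=e$, and write $c(\ell)$ for the
multiplier of the block of height $2i-1$ that contains $\ell$. For $1\le j\le h$,
write $\alpha_j(\ell)$ for the block of height $2h+j-1$ that contains $\ell$.

\paragraph{The loss.}
Layer $\ell$ has the $2h+2$ parameters
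$x_\ell=(\mu_\ell,\sigma_{\ell,1},\ldots,\sigma_{\ell,h},\omega_{\ell,1},\ldots,\omega_{\ell,h},Y_\ell)$.
Consider the linear equations
\begin{equation}\label{eq:program}
  \begin{aligned}
    \mu_\ell        & =\begin{cases}1 & \text{if }e(\ell)=0,\\ c(\ell)\,\mu_{\ell-1} & \text{otherwise,}\end{cases} \\
    \sigma_{\ell,j} & =\begin{cases}\xi_{\ell,j}\mu_\ell & \text{if $\ell$ is first in }\alpha_j(\ell),\\
                         \xi_{\ell,j}\mu_\ell+\sigma_{\ell-1,j} & \text{otherwise,}\end{cases}                      \\
    \omega_{\ell,j} & =\begin{cases}\sigma_{\ell,j} & \text{if $\ell$ is last in }\alpha_j(\ell),\\
                         \omega_{\ell+1,j} & \text{otherwise,}\end{cases}                                           \\
    Y_\ell          & =\omega_{\ell,1}+\cdots+\omega_{\ell,h},
  \end{aligned}
\end{equation}
together with $x_\ell=0$ for the idle layers. Write them as $Tx=g$. The equations
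can be solved by substitution, so $T$ is invertible, and the solution has
\begin{equation}\label{eq:Y}
  Y_\ell=\sum_{j=1}^h\ \sum_{\ell'\in\alpha_j(\ell)}\xi_{\ell',j}\,c(\ell')^{e(\ell')}.
\end{equation}
The vector $g$ is the indicator of the equations $\mu_\ell=1$. The corresponding
rows of $T$ are rows of the identity, so $T^\top g=g$. We take the loss to be
$\frac12\|Tx-g\|^2$, and the current parameters to be $x=0$. The Hessian is
$T^\top T\succ0$, the gradient is $-g$, and the Newton step is $H^{-1}g=T^{-1}g$.
So the algorithm has to output every number in (\ref{eq:Y}).

\paragraph{The pipeline.}
This loss is computed by polynomial layers $\varphi_\ell$ whose coefficients involve
only the secrets that layer $\ell$ owns. The activations hold a copy of the latest
layer's parameters, a running total, and $h$ pairs of accumulators, all initially
zero. Each equation in (\ref{eq:program}) involves at most two consecutive layers,
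and the later one adds half the squared residual to the total.

The exception is the residual $\mu_\ell-c(\ell)\mu_{\ell-1}$, since layer $\ell$
need not own $c(\ell)$. For this residual, a layer with label $(i,e)$ adds
$\mu_\ell^2/2$ to the total, and adds $-\mu_\ell\mu_{\ell-1}$ and $\mu_{\ell-1}^2/2$
to the $i$th pair of accumulators. The last layer of a block $\gamma$ of height
$2i-1$ then multiplies this pair by $c_\gamma$ and $c_\gamma^2$, adds the results to
the total, and resets the pair to zero.

Finally, we add one activation that carries the keys. Let $\chi$ be a smooth
function that equals $1$ near $0$ and vanishes outside $[-1,1]$. With $\kappa_0=0$
and a small $\eta>0$ to be chosen below, set
\[
  f_\ell\big((\kappa,z);x_\ell\big)
  =\chi\!\left(\frac{\kappa-\kappa_{\ell-1}}{\eta}\right)
  \big(\kappa_\ell,\ \varphi_\ell(z;x_\ell)\big).
\]
The last layer outputs only the total. The keys do not change the loss. They ensure
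that a layer tells nothing to an algorithm that lacks the previous key. The width
of the network is $4h+4$, and the readable inputs $x$, $z_0$, and $g$ contain no
secrets.

\section{Counting the passes}

Fix an algorithm that takes $P$ passes. Let $\F_0$ be the field generated by its
constants. Choose the secrets to be algebraically independent over $\F_0$, and let
$\F$ be the field they generate over $\F_0$.

Call a query to layer $\ell$ a \emph{read} if its key coordinate is exactly
$\kappa_{\ell-1}$. Run the algorithm for up to $PL$ queries, answering reads
truthfully and all other queries with zeros. Then choose $\eta$ smaller than every
nonzero $|\kappa-\kappa_{\ell-1}|$ that occurred. With this $\eta$ all the answers
were truthful, so this is the actual run of the algorithm, and its output is
correct.

We study this one run as a straight-line program. A read of layer $\ell$ returns
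polynomials in the query point and in the secrets that $\ell$ owns. Every register
therefore holds an element of $\F$, which is a rational function of the secrets and
can be differentiated with respect to them. The \emph{state} at a given time is the
list of the $s$ register values.

Call a layer $\ell\ge2$ a \emph{shortcut from time $t$} if it is read after $t$, and
its first read after $t$ is not preceded by a read of $\ell-1$ after $t$. If a run
of consecutive layers contains no shortcut from $t$, then at every later time, the
layers of this run that have been read since $t$ form a prefix of it.

\begin{observation}\label{obs:shortcuts}
  There are at most $s$ shortcuts from any time $t$.
\end{observation}

\begin{proof}
  List the shortcuts $\ell_1,\ldots,\ell_n$ in the order of their first reads after
  $t$. Just before that read of $\ell_i$, a register holds $\kappa_{\ell_i-1}$, and
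  none of the layers $\ell_i-1,\ldots,\ell_n-1$ has been read since $t$. So
  $\kappa_{\ell_i-1}$ lies in the field generated over $\F_0$ by the state at $t$
  and the secrets other than $\kappa_{\ell_i-1},\ldots,\kappa_{\ell_n-1}$. By
  induction on $i$, all $n$ of these keys lie in the field generated by that state
  and the remaining secrets. Comparing transcendence degrees gives $n\le s$.
\end{proof}

We next need a way to say that a sum was computed during an interval of time $I$,
and not merely recalled from before it. The steps in $I$ form a straight-line
program whose inputs are the state at the start of $I$ and the secrets read during
$I$. For a value $y$ held in a register at some time in $I$, let
$\partial^Iy/\partial\xi$ be the partial derivative of this program with respect to
the input $\xi$, \emph{holding the starting state fixed}. We evaluate it at the
actual inputs, where the program never divides by zero. It lies in the field that
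these inputs generate over $\F_0$.

\begin{claim}\label{claim:cell}
  Fix an interval $I$, an index $j$, and a cell $\alpha$. Suppose there are at most
  $s+1$ values $y_i$ held during $I$, and coefficients $\nu_i\in\F$, such that
  \begin{equation}\label{eq:hyp}
    \sum_i\nu_i\,\frac{\partial^Iy_i}{\partial\xi_{\ell,j}}=c(\ell)^{e(\ell)}
    \qquad\text{for all }\ell\in\alpha.
  \end{equation}
  Then $I$ contains at least $h|\alpha|/2$ reads of layers in $\alpha$.
\end{claim}

Appendix \ref{sec:cell} proves this claim. The reason behind it is that a
polynomial with $k$ coefficients does not fit in storage. So the algorithm has to
return to the weights in a block $\gamma$ after it has seen $c_\gamma$ at the end of
$\gamma$. The returns needed at the $h$ different heights cannot be shared.

\begin{proof}[Proof of Claim \ref{claim:lower}]
  For a block $\alpha$, let $o_\alpha$ be the first time at which some $Y_\ell$
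  with $\ell\in\alpha$ is written. Fix $1\le j\le h$ and a block $\beta$ of height
  $2h+j$. For each child $\alpha$ of $\beta$, let $I_\alpha=[o_\beta,o_\alpha]$.
  Call $\alpha$ \emph{cheap} if $I_\alpha$ contains fewer than $h|\alpha|/2$ reads
  of layers in $\alpha$. We show that $\beta$ has at most $s$ cheap children.

  Suppose it has $s+1$ of them. Call them $\alpha^0,\ldots,\alpha^s$, in increasing
  order of $o_{\alpha^i}$, and let $y_i$ be the value written at time
  $o_{\alpha^i}$. Let $\Sigma\in\F^s$ be the state at $o_\beta$. For any interval
  $I$ that starts at $o_\beta$ and contains $o_{\alpha^i}$, the chain rule gives
  \[
    \frac{\partial y_i}{\partial\xi}
    =\Lambda_i\cdot\frac{\partial\Sigma}{\partial\xi}+\frac{\partial^Iy_i}{\partial\xi}
  \]
  for every weight $\xi$, where $\Lambda_i\in\F^s$ is the derivative of $y_i$ with
  respect to the starting state. The $s+1$ vectors $\Lambda_i$ are linearly
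  dependent. So for some $n$ we have $\sum_{i\le n}\nu_i\Lambda_i=0$ with
  $\nu_n=1$. Take $I=I_{\alpha^n}$. The terms involving $\Sigma$ cancel, leaving
  \[
    \sum_{i\le n}\nu_i\,\frac{\partial^Iy_i}{\partial\xi_{\ell,j}}
    =\sum_{i\le n}\nu_i\,\frac{\partial y_i}{\partial\xi_{\ell,j}}.
  \]
  Let $\ell\in\alpha^n$. By (\ref{eq:Y}), $\partial y_i/\partial\xi_{\ell,j}$ is
  zero for $i<n$, and equals $c(\ell)^{e(\ell)}$ for $i=n$. So (\ref{eq:hyp}) holds
  for every cell in $\alpha^n$. Claim \ref{claim:cell} then shows that $\alpha^n$
  is not cheap, a contradiction.

  It follows that for each $j$, at most a fraction $s/k^2\le1/64$ of the blocks of
  height $2h+j-1$ are cheap. For a fixed layer $\ell$, the intervals
  $I_{\alpha_h(\ell)},\ldots,I_{\alpha_1(\ell)}$ follow one another without
  overlap, so no read is counted for two values of $j$. The number of reads is
  therefore at least
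  \[
    h\cdot\frac{63}{64}\cdot\frac h2\cdot\frac{7L}{8}\ \ge\ \frac{h^2L}{3}.\qedhere
  \]
\end{proof}

To finish the proof of Claim \ref{claim:main}, take $h=\lfloor\rho/16\rfloor$. If
$h\ge1$, then $4h+4\le 8h\le m\le s$ and $(8hs)^{8h}\le s^{16h}\le L$, so Claim
\ref{claim:lower} gives $\Omega(\rho^2)$ passes. If $h=0$, it is enough that every
layer must be queried. The loss $\sum_\ell(c_\ell x_\ell^2/2-x_\ell)$ with unknown
$c_\ell>0$ shows this at width one.

Rahimi's remark about Pearlmutter's trick can now be made precise.

\begin{observation}
  No construction turns every network of depth $L$ and width $m$, together with a
  vector $g$, into a pipeline with all of the following properties: it has $O(L)$
  layers and width $\mathrm{poly}(m)$; each of its layers and their first
  derivatives can be evaluated with $O(1)$ queries and $\mathrm{poly}(m)$ storage;
  and its gradient contains the entries of $H^{-1}g$.
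\end{observation}

Indeed, let $s$ be a large enough polynomial in $m$, and let $L=s^m$. Claim
\ref{claim:chain}(b) with $\tau=2m$ would compute this gradient in $O(m)$ passes
with storage $s$, whereas Claim \ref{claim:main} requires $\Omega(m^2)$.

\section{Conclusion}

When storage grows with the depth, applying the Hessian and inverting it both take
$O(1)$ passes over a network. When storage is small, applying it takes $O(\rho)$
passes and inverting it takes $\Theta(\rho^2)$. Nested checkpointing attains this
bound once the width exceeds $\log L/\log s$. Below that width, the number of
passes stops growing with the depth.

The result has limits. The width counts the activations of the whole minibatch, so
the depth-independent algorithm improves on checkpointing only for very skinny
problems. The lower bound is a worst-case statement about exact solutions and
black-box layers. It does not rule out faster methods for particular architectures,
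and we do not know whether the square persists when an approximate Newton step is
enough.

\begin{thebibliography}{99}

  \bibitem{abelson} H.~Abelson. Lower bounds on information transfer in distributed
  computations. \emph{Journal of the ACM}, 27(2), 1980.

  \bibitem{vass} R.~Ait El Manssour, M.~Naraghi, M.~Shirmohammadi, and J.~Worrell.
  Algebraic closure of matrix sets recognized by 1-VASS. arXiv:2507.09373, 2025.

  \bibitem{bcs} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic
    Complexity Theory}. Springer, 1997.

  \bibitem{christianson} B.~Christianson. Cheap Newton steps for optimal control
  problems: automatic differentiation and Pantoja's algorithm. \emph{Optimization
    Methods and Software}, 10(5), 1999.

  \bibitem{dnw} C.~Dwork, M.~Naor, and H.~Wee. Pebbling and proofs of work. In
  \emph{CRYPTO}, 2005.

  \bibitem{revnet} A.~N. Gomez, M.~Ren, R.~Urtasun, and R.~B. Grosse. The reversible
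  residual network: backpropagation without storing activations. In \emph{NIPS}, 2017.

  \bibitem{griewank92} A.~Griewank. Achieving logarithmic growth of temporal and
  spatial complexity in reverse automatic differentiation. \emph{Optimization Methods
    and Software}, 1(1), 1992.

  \bibitem{revolve} A.~Griewank and A.~Walther. Algorithm 799: revolve. \emph{ACM
    Transactions on Mathematical Software}, 26(1), 2000.

  \bibitem{moonwalk} D.~Krylov, A.~Karamzade, and R.~Fox. Moonwalk: inverse-forward
  differentiation. arXiv:2402.14212, 2024.

  \bibitem{pantoja} J.~F.~A. de~O. Pantoja. Differential dynamic programming and
  Newton's method. \emph{International Journal of Control}, 47(5), 1988.

  \bibitem{pearlmutter} B.~A. Pearlmutter. Fast exact multiplication by the Hessian.
  \emph{Neural Computation}, 6(1), 1994.

  \bibitem{rahimi} A.~Rahimi. The Hessian of tall-skinny networks is easy to invert.
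  arXiv:2601.06096, 2026.

  \bibitem{simon} I.~Simon. Factorization forests of finite height. \emph{Theoretical
    Computer Science}, 72(1), 1990.

  \bibitem{sternberg06} J.~Sternberg and A.~Griewank. Reduction of storage requirement
  by checkpointing for time-dependent optimal control problems in ODEs. In
  \emph{Automatic Differentiation: Applications, Theory, and Implementations}.
  Springer, 2006.

  \bibitem{sternberg07} J.~Sternberg and A.~Griewank. Logarithmic growth of temporal
  and spatial complexity in single and double reversals. Hamburger Beitr\"age zur
  Angewandten Mathematik 2007-06, 2007.

\end{thebibliography}

\appendix

\section{One sum takes $h/2$ passes}\label{sec:cell}

This section proves Claim \ref{claim:cell}. For a block $\beta$ in the cell, let
$N(\beta)$ be the largest number of disjoint subintervals of $I$ in each of which
every layer of $\beta$ is read. Every layer of $\beta$ is read at least $N(\beta)$
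times, and $N$ does not decrease when we pass to a sub-block. We will show that it
usually increases every two levels:

\begin{observation}\label{obs:step}
  Let $\beta$ be a block of even height $2i\ge2$ in the cell, with $N(\beta)<h$.
  Then at least half of the grandchildren $\delta$ of $\beta$ have
  $N(\delta)\ge N(\beta)+1$.
\end{observation}

To prove this, let $n=N(\beta)$. Cut $I$ into $n+1\le h$ consecutive \emph{epochs},
so that all of $\beta$ is read in each of the first $n$. The last epoch may be
empty. Let $\Sigma$ be the list of all register values at the starts of the epochs.
It has at most $hs$ entries.

\subsection{Most multipliers are not remembered}

Divide the $k^2$ children of $\beta$ into $k$ groups of $k$ consecutive children.
Call a group \emph{clean} if it contains no shortcut from the start of any epoch. By
Observation \ref{obs:shortcuts}, all but $hs$ groups are clean.

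Let $\gamma_1,\ldots,\gamma_k$ be a clean group, from left to right. Let
$\F_{\gamma_q}$ be the field generated over $\F_0$ by $\Sigma$ and all the secrets
other than $c_{\gamma_q},\ldots,c_{\gamma_k}$. These fields form a tower
\[
  \F_{\gamma_1}\subseteq\F_{\gamma_2}\subseteq\cdots\subseteq\F_{\gamma_k}\subseteq\F,
\]
whose $q$th step adjoins $c_{\gamma_q}$. The transcendence degree of $\F$ over
$\F_{\gamma_1}$ is at least $k-hs$. So for all but $hs$ children $\gamma$ in the
group, $c_\gamma$ is transcendental over $\F_\gamma$. Call these children
\emph{fresh}. The fraction of children of $\beta$ that are not fresh, counting those
outside the clean groups, is at most $2hs/k=1/4$.

\subsection{A fresh block must be revisited}

Let $\gamma$ be fresh. Split each epoch into an \emph{early part}, which ends just
before the epoch's first read of the last layer of $\gamma$, and a \emph{late part}.
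If there is no such read, the whole epoch is early. The group of $\gamma$ is clean,
so in each epoch its layers are first read from left to right. An early part
therefore reads neither $c_\gamma$ nor the multiplier of a later child in the group.
So all the inputs of an early part, including its starting state, lie in
$\F_\gamma$.

Let $\lambda$ be a gadget in $\gamma$ other than the last one. We show that some
layer of $\lambda$ is read during a late part.

Suppose not. Let $\xi\in\F^k$ list the weights $\xi_{\ell,j}$ of the layers of
$\lambda$ labeled $(i,0),\ldots,(i,k-1)$. For these layers $c(\ell)=c_\gamma$. The
program for $I$ uses the inputs $\xi$ only in the early parts. Regard as the outputs
of an early part its final state, and whichever of the values $y$ in (\ref{eq:hyp})
it holds. There are at most $hs+s+1<k$ such outputs over all the early parts.

Take the gradient of each of these outputs with respect to $\xi$, holding the
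starting state of its own epoch fixed. These gradients lie in $\F_\gamma^k$. There
are fewer than $k$ of them, so some nonzero $\pi\in\F_\gamma^k$ is orthogonal to
them all. By the chain rule, each $\partial^Iy/\partial\xi$ in (\ref{eq:hyp}) is an
$\F$-linear combination of these gradients. By (\ref{eq:hyp}), so is the vector
$(1,c_\gamma,\ldots,c_\gamma^{k-1})$. Hence
\[
  \pi_0+\pi_1c_\gamma+\cdots+\pi_{k-1}c_\gamma^{k-1}=0,
\]
which contradicts the transcendence of $c_\gamma$ over $\F_\gamma$.

\subsection{A revisit is a new traversal}

Keep $\gamma$ fresh. In each epoch that reads the last layer of $\gamma$, mark the
time just after the first such read. Since the group is clean, all of $\gamma$ is
read between the start of that epoch and its mark. At most $hs$ layers are shortcuts
from a mark.

Let $\delta$ be a child of $\gamma$ other than the last two, and let $\delta^+$ be
the next child. Suppose $\delta\cup\delta^+$ contains no shortcut from a mark. These
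conditions exclude at most $2hs+2$ of the $k^2$ children of $\gamma$, a fraction of
at most $1/16$.

By the previous subsection, there is an epoch in which some layer of $\delta^+$ is
read after the mark. As there are no shortcuts, all of $\delta$ is read between the
mark and that read. So this epoch contains two disjoint intervals that each read all
of $\delta$, one before the mark and one after it. Each of the first $n$ epochs
contains at least one such interval. Hence $N(\delta)\ge n+1$.

We have excluded at most a fraction $1/4+1/16<1/2$ of the grandchildren of $\beta$.
This proves Observation \ref{obs:step}.

\subsection{Adding up the traversals}

Pick a gadget of the cell $\alpha$ uniformly at random. Let
$\alpha=\beta_0\supset\beta_1\supset\cdots\supset\beta_h$ be the blocks of even
height that contain it, so that $\beta_h$ is the gadget. Say that step $q$
\emph{fails} if $N(\beta_q)=N(\beta_{q-1})<h$. By Observation \ref{obs:step}, each
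step fails with probability at most $1/2$. Also, $N(\beta_h)$ is at least $h$ minus
the number of failed steps. So the average of $N$ over the gadgets is at least
$h/2$, and $I$ contains at least $h|\alpha|/2$ reads of layers in $\alpha$. This
proves Claim \ref{claim:cell}.

\section{The algorithm in finite precision}\label{sec:precision}

Exact ranks have no meaning in finite precision, but they can be replaced by a
geometric sequence of thresholds on singular values. In this section, norms are
Euclidean and spectral, and $\sigma_r$ is the $r$th largest singular value, with
$\sigma_{d+1}=0$.

\begin{claim}\label{claim:precision}
  Suppose $\|u_n\|\le1$ and $\|A(i,j)\|\le\Gamma$ for all $i\le j$. For
  $0<\delta<1$, the costs in Claim \ref{claim:chain}(a) suffice to emit every $u_t$
  to within $\delta$, with all stored products and vectors rounded to
  $O(d\log(2d\Gamma/\delta)+\log n)$ bits per entry.
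\end{claim}

\begin{proof}
  Let $\theta$ be the largest power of two below $\delta/(125(d+1)\Gamma^6)$, and
  let $\psi=\theta^{d+1}$. Round every stored matrix and vector with an error of
  norm at most $\psi/(n\Gamma)$. Products are accumulated from left to right, so
  each rounding error is multiplied by one true product $A(t,t')$. Every stored
  product is therefore within $\psi$ of the true one. We mark stored products with
  hats.

  Make two changes to Algorithm \ref{alg:sweep}. In line 2, end a piece when its
  stored product has $\sigma_{r+1}\le\theta^{r+1}$. In line 5, for $r\ge1$, let $y$
  minimize
  \[
    \|\hat Gy-\hat Pu\|^2+\psi^2\|y\|^2,
  \]
  where $G=A(i,t_{q+1})$, $P=A(i,j)$, and $u$ is the vector passed to the call.
  Both steps can be done exactly in rational arithmetic, with scratch numbers that
  are $\mathrm{poly}(d)$ times longer than the stored ones. A nonempty call with
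  $r\ge1$ now has $\sigma_r(\hat P)>\theta^r$, so $\sigma_r(P)\ge\theta^r/2$.

  Consider a call with $\|u\|\le2\Gamma$. We show that it computes each
  $A(t_q,j)u$ to within $124\Gamma^5\theta$. This is immediate for line 4. For line
  5, let $B=A(t_q,t_{q+1})$ and $y^*=A(t_{q+1},j)u$. Then $\|y^*\|\le2\Gamma^2$,
  $Gy^*=Pu$, and $\sigma_{r+1}(B)\le2\theta^{r+1}$. If $r=0$, the error is
  $\|By^*\|\le4\Gamma^2\theta$.

  If $r\ge1$, the objective at $y^*$ is at most $(5\Gamma^2\psi)^2$. So
  $\|y\|\le5\Gamma^2$ and $\|\hat Gy-\hat Pu\|\le5\Gamma^2\psi$, and the difference
  $\Delta=y-y^*$ satisfies
  \[
    \|\Delta\|\le7\Gamma^2,\qquad\|G\Delta\|\le12\Gamma^2\psi.
  \]
  Let $\Pi$ project onto the top $r$ right singular vectors of $B$. Since
  $G=A(i,t_q)B$, we have $\|G(I-\Pi)\|\le2\Gamma\theta^{r+1}$. Since
  $P=GA(t_{q+1},j)$, we have $\sigma_r(G)\ge\theta^r/(2\Gamma)$. Therefore
  \[
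    \sigma_r(G\Pi)\ge\frac{\theta^r}{4\Gamma},\qquad
    \|G\Pi\Delta\|\le26\Gamma^3\theta^{r+1}.
  \]
  This gives $\|\Pi\Delta\|\le104\Gamma^4\theta$, and so
  $\|B\Delta\|\le118\Gamma^5\theta$. Using $\hat B$ in place of $B$ and rounding
  the result adds at most $6\Gamma^2\theta$.

  An error in the vector at $t_q$ changes the exact solution to its left by at most
  $\Gamma$ times as much. Including the rounding of the vector passed down, each
  level of the recursion thus adds at most $125\Gamma^6\theta$ to the error. There
  are $d+1$ levels, so the total is at most $\delta$. By induction on the level,
  this also shows that every call has $\|u\|\le\Gamma+\delta\le2\Gamma$.
\end{proof}

\begin{claim}
  Suppose $g$, $\epsilon$, and the answers of a deterministic oracle are fixed-point
  numbers of $W$ bits, and define the system (\ref{eq:lifted}) from these answers.
  Let $\Gamma\ge2$ bound $|\epsilon|$, $\|g\|$, the entries of the answers, all the
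  norms $\|J_j\cdots J_i\|$, and $\|\K^{-1}\|$. Then for $0<\delta<1$, the solution
  $v$ can be computed to within $\delta$ with $O(m^2)$ passes and
  $\mathrm{poly}(m)\,(W+\log(L\Gamma/\delta))$ bits of storage.
\end{claim}

\begin{proof}
  Let $\delta'=\delta/(mL\Gamma)^{C'}$ for a large constant $C'$. Compute the
  adjoints to within $\delta'$ by Claim \ref{claim:precision}. This perturbs $\K$
  by $\mathrm{poly}(m,\Gamma)\delta'$. In (\ref{eq:elim}), round $S_t$
  symmetrically and round $e'_t$, both to within $\delta'$. This is exact
  elimination on a system whose blocks $D_t$ and $e_t$ have each moved by at most
  $\delta'$. For $C'$ large, the perturbed matrix is positive definite, its inverse
  has norm at most $2\Gamma^2$, and the perturbed solution is within $\delta/2$ of
  the true one.

  In the chain (\ref{eq:back}) for the perturbed system, $A(i,j)$ maps
  $(\zeta_{j+1},1)$ to $(\zeta_{i+1},1)$, where $\zeta_1,\ldots,\zeta_j$ solve the
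  first $j$ block rows. The inverse of a principal submatrix also has norm at most
  $2\Gamma^2$, so $\|A(i,j)\|\le\mathrm{poly}(m,L,\Gamma)$. Apply Claim
  \ref{claim:precision} to this chain with accuracy $\delta'$, keeping each $A_t$
  as an exact rational function of the rounded data. For $C'$ large this adds at
  most $\delta/2$ to the error. The counts of passes and stored objects are those
  of Claim \ref{claim:upper}.
\end{proof}

For fixed width, and $\Gamma$, $2^W$, and $1/\delta$ polynomial in $L$, this is
$O(\log L)$ bits in total, the order needed just to name a layer. When the gradients
explode exponentially, $\Gamma$ is exponential in $L$ and the bound gives no saving.

\end{document}
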